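# A Sharp Radius for the Fast Convergence of First-Order Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training relies on projected gradient ascent (PGA) to maximize a non-concave loss over a ball of input perturbations. Consider a two-layer softplus network of width $m$ on $\mathbb R^d$ at Xavier initialization. Deng, He, Huang and Su showed that PGA approaches some local maximum in polynomially many steps if $m=\Omega(d^{5/2})$ and the radius is $O((\log m)^{-2})$. Assuming only $m/d\to\infty$, we find the exact threshold for fast convergence. It is $\rho_c\sqrt d$, where $\rho_c>6.6$ is an explicit function of the input scale. Below it, the loss has exactly two local maxima, both asymptotically optimal, and PGA converges to one of them at a dimension-free linear rate from every start with nonzero loss. Above it, this conclusion is false. For radii up to $c\sqrt{\min(m,d)}$, we also prove linear convergence with no relation between $m$ and $d$ and no restriction on the step size.

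## 1 Introduction

Each step of adversarial training [2] solves an inner problem: maximize the loss at a data point over all perturbations of norm at most $\varepsilon$. This problem is not concave, yet projected gradient ascent appears to solve it in few steps, and different starts give nearly the same loss.

Deng, He, Huang and Su [1] studied this phenomenon for a random two-layer softplus network with quadratic loss. Their main theorem assumes width $m=\Omega(d^{5/2})$, radius $\varepsilon=O((\log m)^{-2})$, step size $\eta<\varepsilon^2$, and a residual that is bounded above and away from zero on the whole ball. It concludes that PGA comes within $O(\sqrt\eta)$ of some local maximum in $O(\eta^{-2})$ steps.

An input with coordinates of order one has norm of order $\sqrt d$. A radius that is a fixed fraction of the input norm is therefore far outside this range. This leads to sharp forms of the two questions of [1].

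**Question 1.** *Up to what radius does PGA find the best perturbation quickly?*

**Question 2.** *How does that radius depend on the scale of the input?*

### 1.1 Our contributions

We answer both questions in the model of [1].

**Theorem 1.1 (Informal).** *Let $m/d\to\infty$, $\|x\|=s\sqrt d$ and $\varepsilon=\rho\sqrt d$. There is an explicit $\rho_c(s)>6.6$ with the following property. If $\rho<\rho_c(s)$, then PGA converges linearly to the global maximizer or the global minimizer of the network output on the ball, according to the sign of the initial residual. If $\rho>\rho_c(s)$, then no dimension-free linear rate holds uniformly over starting points.*

A second, non-asymptotic theorem treats smaller radii and contains the whole parameter range of [1].

| | Deng et al. [1] | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|
| Width | $\Omega(d^{5/2})$ | $m/d\to\infty$ | unrelated to $d$ |
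| Radius | $O((\log m)^{-2})$ | $\rho\sqrt d$ with $\rho<\rho_c(s)$, sharp | up to $c\sqrt{\min(m,d)}$ |
| Step size | below $\varepsilon^2$ | up to a constant | arbitrary |
| Target | some local maximum | global extremum of the output | global extremum of the output |
| Rate | polynomial | linear | linear |

### 1.2 Related work

**Adversarial training.** Wang et al. [3] analyze adversarial training under an assumption of local strong concavity. Mianjy and Arora [4] prove a guarantee for the inner loop after changing its objective to a reflected surrogate loss. We keep the loss and the algorithm of [1].

**Attacks on random networks.** Gradient methods flip the sign of a random network with a small perturbation [5, 6, 7, 8, 9]. These works do not address convergence to the maximizer of the inner problem. The closest is Bubeck et al. [6], who show for subexponential widths that the gradient is nearly constant at scales below $\sqrt d$.

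On a ball, linear convergence is known when the gradient dominates the Hessian times the radius; see Balashov, Polyak and Tremba [10]. Theorem 3.2 combines these two ideas with a Hessian bound that has no logarithmic loss. This mechanism cannot give Theorem 3.1 (Remark 2).

**Non-convex random landscapes.** A Gaussian spherical spin glass with covariance $\xi$ has only two critical points when $\xi''(1)<\xi'(1)$, by Fyodorov [11] and Belius, Černý, Nakajima and Schmidt [12]. The same boundary governs replica symmetry at zero temperature [13]. Huang and Sellke [14] extend trivialization to approximate critical points, show that this stronger property fails beyond the boundary, and deduce fast mixing of Langevin dynamics.

Our quantity $\theta$ below is the ratio $\xi''(1)/\xi'(1)$ for a slice of the infinite-width network. The plan of excluding approximate critical points by a first moment comes from [14]. Fixing the norm of the linear part of the network parallels the deterministic external field of [12]. Those theorems do not apply here, because the field is not Gaussian, the domain is an off-center solid ball, and some slices of the ball may violate the spin glass criterion below our threshold.

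Winer and Hanin [15] study infinite-width networks as Hamiltonians of the input by the replica method, and Di Lillo [16] computes their expected numbers of critical points. Montanari and Saeed [17] prove trivialization for empirical risks. To our knowledge, no sharp radius for the inner problem was known.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(z,R)$ for a closed ball, and $\Pi$ for Euclidean projection. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. An event is *negligible* if, for every fixed $M$, its probability is eventually below $e^{-Md}$. Positive constants $c,C$ may change from line to line.

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and $\mathrm{sc}_B$ its dilation by $\sqrt B$. Distances between laws are bounded-Lipschitz distances. The potential $\Omega(k)=\int\log|k-\xi|\,\mathrm{sc}(d\xi)$ is even and equals $k^2/4-1/2$ on $[-2,2]$. For $j\ge1$,
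$$\Omega(j+1/j)=\log j+\frac1{2j^2},\qquad \Omega'(j+1/j)=\frac1j. \tag{1}$$
In particular, $\Omega(k)\le k^2/4-1/2$ for all $k$.

**Setup.** Let $\sigma(t)=\log(1+e^t)$ and
$$f(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma\Big(\frac{g_i\cdot x}{\sqrt d}\Big),$$
where the uniform signs $a_i$ and the vectors $g_i\sim\mathcal N(0,I_d)$ are all independent. For a deterministic pair $(x,y)$, put $L(\delta)=(y-f(x+\delta))^2$. PGA is the iteration
$$\delta_{t+1}=\Pi_{\mathbb B(0,\varepsilon)}\big[\delta_t+\eta\nabla L(\delta_t)\big],\qquad \delta_0\in\mathbb B(0,\varepsilon).$$
The residual is $\ell_t=f(x+\delta_t)-y$. We write $\delta^+$ and $\delta^-$ for a global maximizer and a global minimizer of $f(x+\cdot)$ on $\mathbb B(0,\varepsilon)$. One of them maximizes $L$.

**The critical radius.** For a standard normal $X$, define
$$A(v)=\mathbb E\,\sigma'(\sqrt vX)^2,\qquad B(v)=\mathbb E\,\sigma''(\sqrt vX)^2 .$$
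For $p\in\mathbb R$, $r\ge0$ and $v=p^2+r^2$, define
$$E(p,r)=r\sqrt{A(v)},\qquad \theta(p,r)=\frac{r^2B(v)}{A(v)}.$$
Given $s\ge0$ and $\rho>0$, *the arc* is the curve $(p,r)=(s+\rho q,\ \rho\sqrt{1-q^2})$, $-1<q<1$. Let $q_*$ maximize $E$ on the arc. Let $E_*$ and $\Theta(s,\rho)$ be the values of $E$ and $\theta$ there.

**Lemma 2.1 (The threshold).** *The point $q_*$ is the only critical point of $E$ on the arc. We have $\Theta(s,\rho)<1$ for $\rho\le6.6$, and*
$$\Theta(s',\kappa\rho)\ge\sqrt\kappa\,\Theta(s,\rho)\qquad(\rho\ge6.6,\ \kappa>1,\ s\le s'\le\kappa s). \tag{2}$$
*Hence $\Theta(s,\cdot)-1$ has a unique zero $\rho_c(s)\in(6.6,\infty)$, where it changes from negative to positive. Also $\rho_c(s)^2/s\to3\sqrt{2\pi}$ as $s\to\infty$.*

For example, $\rho_c(0)$ solves $\rho^2B(\rho^2)=A(\rho^2)$ and is about $6.75$.

## 3 Main Results

**Theorem 3.1 (Main Theorem).** *Fix $s\ge0$ and $\rho>0$. Let $d\to\infty$ with $m/d\to\infty$, $\|x\|=s\sqrt d$, $\varepsilon=\rho\sqrt d$ and $y=o(\sqrt d)$. There are $\eta_0,c,C>0$, depending only on $s$ and $\rho$, such that the following hold.*

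*(a) Suppose $\rho<\rho_c(s)$. Then $f(x+\delta^\pm)/\sqrt d\to\pm E_*$ in probability. W.h.p., the points $\delta^\pm$ are unique, lie on the sphere, and are exactly the local maximizers of $L$. Moreover, w.h.p., simultaneously for all $\eta\in(0,\eta_0]$, all $\delta_0$ with $\pm\ell_0>0$, and all $t\ge0$,*
$$\|\delta_t-\delta^\pm\|^2\le C\varepsilon^2\,\frac{\sqrt d}{|\ell_0|}\,e^{-c\eta t}. \tag{3}$$

*(b) Suppose $\rho>\rho_c(s)$, and fix a sufficiently small $\tau>0$. W.h.p. there are a maximizer $\delta^+$ and a start $\delta_0$ with $\ell_0\ge c\sqrt d$ such that*
$$\|\delta_t-\delta^+\|\ge\tau\varepsilon\qquad\text{for all }\eta\in(0,\eta_0]\text{ and }t\le c\,\eta^{-1}\tau^{-1/6}.$$

For the start in (b), the bound (3) would give accuracy $\tau\varepsilon$ in $O(\eta^{-1}\log(1/\tau))$ steps. So the conclusion of (a) fails above $\rho_c(s)$ for every choice of constants.

**Corollary 3.1 (Random start).** *In case (a), let $\eta\le\eta_0$ and let $\delta_0$ be uniform in the ball and independent of the network. W.h.p., PGA converges to a point whose loss is $(1-o(1))\max L$. For every $\tau\in(0,1)$, it is within $\tau\varepsilon$ of that point for all $t\ge C\eta^{-1}\log(d/\tau)$.*

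**Theorem 3.2 (Any width and any step size).** *There are absolute constants $c,C>0$ such that the following holds for all $m,d,x,y$ and $0<\varepsilon\le c\sqrt{\min(m,d)}$. With probability at least $1-Ce^{-c\min(m,d)}$, the points $\delta^\pm$ are unique and lie on the sphere, and for all $\eta>0$, all $\delta_0$ with $\pm\ell_0>0$, and all $t\ge0$,*
$$\|\delta_t-\delta^\pm\|\le C\varepsilon\exp\big(-c\,t\min\{1,\ \eta|\ell_0|/\varepsilon\}\big).$$

**Remark 1.** Under the assumptions of [1], the residual has one sign on the ball, so the limit in Theorem 3.2 is the global maximizer of $L$. Accuracy $\sqrt\eta$ then takes $O((\varepsilon/\eta)\log(1/\eta))$ steps rather than $O(\eta^{-2})$. Exact convergence needs no shrinking step size.

**Remark 2.** At a fixed point of the sphere, $\|\nabla f\|\to\sqrt A$, while Lemma 4.1(ii) gives $\varepsilon\|\nabla^2f\|\ge2\sqrt{\theta A}-o(1)$. The gradient thus stops dominating once $\theta>1/4$. Theorem 3.1 holds up to $\Theta=1$.

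### 3.1 Our interpretation

Madry et al. [2] observed that attacks converge quickly and that different starts give similar losses. At initialization, Theorem 3.1 proves both statements for radii comparable to the input norm, and it identifies the common loss as $(E_*^2+o(1))d$. The only starts excluded from (a) have zero loss, and these are fixed points of PGA.

## 4 Proof Sketch

Write $x=s\sqrt d\,e$ with $\|e\|=1$, and rescale by $z=(x+\delta)/\sqrt d$. The constraint set becomes $K=\mathbb B(se,\rho)$. Put
$$\langle\varphi\rangle=\frac1{\sqrt{md}}\sum_i a_i\varphi(g_i),\qquad H(z)=\langle\sigma(g\cdot z)\rangle,\qquad S(z)=\langle\sigma''(g\cdot z)\rangle,\qquad b=\langle g\rangle .$$
Then $f(x+\delta)=\sqrt d\,H(z)$, and PGA becomes
$$z_{t+1}=\Pi_K[z_t+\alpha_t\nabla H(z_t)],\qquad \alpha_t=2\eta\ell_t/\sqrt d. \tag{4}$$

Decompose $z=pe+ru$, with $r\ge0$ and $u\perp e$ a unit vector. A *slice* is a set on which $(p,r)$ is constant. Let $P_z$ be the projection onto $\{e,u\}^\perp$.

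**Lemma 4.1 (Regularity).** *W.h.p., uniformly over $z,z'\in\mathbb B(0,s+\rho+1)$, and with $A,B$ evaluated at $\|z\|^2$:*

*(i) $|H|,\|\nabla H\|,\|\nabla^2H\|,|S|\le C$, and*
$$\|\nabla^2H(z)-\nabla^2H(z')\|+|S(z)-S(z')|\le C\|z-z'\|^{1/2}+o(1).$$

*(ii) The spectral distribution of $\nabla^2H(z)-S(z)I$ is within $o(1)$ of $\mathrm{sc}_B$.*

*(iii) The averages over $i$ of $\sigma'(g_i\cdot z)$, $\sigma'(g_i\cdot z)^2$ and $\sigma''(g_i\cdot z)^2(g_i\cdot w)^2$ are within $o(1)$ of $\frac12$, $A$ and $B$, uniformly over unit vectors $w\perp z$.*

*(iv) $\|b\|=1+o(1)$, $b\cdot e=o(1)$, $H(se)=o(1)$ and $\|\nabla H(se)\|\ge1/8$.*

Call $(z,\lambda)\in K\times[0,\infty)$ a *$\kappa$-stationary pair* if $\lambda=0$ when $z\notin\partial K$, and
$$\|\nabla H(z)-\lambda(z-se)\|\le\kappa .$$
Let $\mathrm{res}(z)$ be the least $\kappa$ for which such a $\lambda$ exists. Call $z$ *stationary* if $\mathrm{res}(z)=0$. Every local maximizer of $H$ on $K$ is stationary.

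**Lemma 4.2 (Stationary pairs).** *(a) If $\Theta<1$, then $\max_KH\to E_*$ in probability. Moreover, there are $\kappa,c>0$ such that w.h.p. every $\kappa$-stationary pair satisfies*
$$\lambda\ge c,\qquad w^\top\nabla^2H(z)w\le(\lambda-c)\|w\|^2\quad\text{for all }w\perp z-se .$$
*(b) If $\Theta>1$, there is $c_0>0$ such that w.h.p. every stationary point has $\theta(p,r)\ge1+c_0$.*

This is the main step. A nearly stationary point is surrounded by an ellipsoid of nearly stationary points, whose volume is determined by the semicircle law. We compare that volume with the expected volume of all such points. This replaces the Kac–Rice formula and works directly at finite width. On slices with $\theta>1$, we also use that $\sigma(t)-t/2$ is even and that $\|b\|\approx1$.

Below the threshold, every stationary point is therefore a strict local maximum. Since $K$ is connected, there can be only one.

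**Lemma 4.3 (Below the threshold).** *If $\Theta<1$, then w.h.p. $H$ has exactly one stationary point $z_*$ in $K$, and for all $z\in K$,*
$$c\|z-z_*\|^2\le H(z_*)-H(z)\le C\,\mathrm{res}(z)^2 .$$

Above the threshold, we rotate the weights slightly towards an independent copy. This preserves their law, so it preserves the maximum on each slice up to $o(1)$. If the maximizer were well separated from its competitors, a second-order expansion would show that the maximum decreases.

**Lemma 4.4 (Above the threshold).** *Let $\Theta>1$, let $z_*$ be a measurably chosen maximizer of $H$ on $K$, and fix a sufficiently small $\tau>0$. W.h.p. there is $z\in K$ with*
$$\|z-z_*\|\ge\tau,\qquad H(z_*)-H(z)\le\tau^{1/6}\|z-z_*\|^2 .$$

Appendix A contains the full proofs.

## 5 Implications and Extensions

### 5.1 Scale, landscape and convergence

Deng et al. argued that, at a fixed ratio $\varrho=\varepsilon/\|x\|$, smaller inputs give a more regular landscape. We can locate the transition.

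By (2) with $s'=\kappa s$, there is a unique $s_c>6.6/\varrho$ with $\Theta(s_c,\varrho s_c)=1$. Theorem 3.1(a) applies for $0<s<s_c$, and Theorem 3.1(b) applies for $s>s_c$. Since $\varrho s_c=\rho_c(s_c)$, Lemma 2.1 gives
$$s_c\sim3\sqrt{2\pi}\,\varrho^{-2}\qquad(\varrho\to0).$$

### 5.2 General losses

The proof of Theorem 3.2 allows an arbitrary sequence of positive effective step sizes. It therefore covers every continuously differentiable loss whose derivative in the network output has absolute value at least $\mathcal L>0$ on the ball. The conclusion holds with $\mathcal L$ in place of $|\ell_0|$, and the limit is the global maximizer of the loss. Binary cross-entropy is an example.

## 6 Conclusions and Future Work

For wide two-layer softplus networks at initialization, $\rho_c(s)\sqrt d$ is the threshold for uniform linear convergence of PGA. We do not treat $\rho=\rho_c(s)$, the exact threshold when $m/d$ is bounded, or trained weights. The slow start in Theorem 3.1(b) depends on the network, so the behavior of a random start above the threshold also remains open.

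## References

[1] Z. Deng, H. He, J. Huang, W. J. Su. Towards understanding the dynamics of the first-order adversaries. ICML 2020; arXiv:2010.10650.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR 2018.

[3] Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, Q. Gu. On the convergence and robustness of adversarial training. ICML 2019.

[4] P. Mianjy, R. Arora. Robustness guarantees for adversarially trained neural networks. NeurIPS 2023.

[5] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS 2020.

[6] S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS 2021.

[7] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS 2021.

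[8] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. Math. Stat. Learn. 6 (2023), 143–200.

[9] A. Daniely, I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.

[10] M. Balashov, B. Polyak, A. Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580.

[11] Y. V. Fyodorov. High-dimensional random fields and random matrix theory. Markov Process. Related Fields 21 (2015).

[12] D. Belius, J. Černý, S. Nakajima, M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. arXiv:2104.06345.

[13] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm. Math. Phys. 350 (2017).

[14] B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

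[15] M. Winer, B. Hanin. Deep neural nets as Hamiltonians. arXiv:2503.23982.

[16] S. Di Lillo. Critical points of random neural networks. arXiv:2505.17000.

[17] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[20] B. Khaoulani. A Gordon–Chevet type inequality. arXiv:math/9201231.

[21] Z. D. Bai, Y. Q. Yin. Convergence to the semicircle law. Ann. Probab. 16 (1988).

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2.1

**Basic estimates.** Put $D(v)=\mathbb E\sigma''(\sqrt vX)$. Since $\sigma'^2=\sigma'-\sigma''$ and $\sigma'-\frac12$ is odd, we have $A=\frac12-D$. The logistic density $\sigma''$ has the positive Fourier transform $\pi\xi/\sinh(\pi\xi)$. So $D$ is a positive mixture of the functions $v\mapsto e^{-v\xi^2/2}$. Hence $A$ is increasing and concave, with $\frac14\le A<\frac12$. Also $B$ is decreasing, because $\sigma''$ is even and decreases on $[0,\infty)$.

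We have $\int\sigma''=1$ and $\int\sigma''^2=\frac16$. Writing the expectations against the $\mathcal N(0,v)$ density gives
$$\sqrt v\,D(v)\uparrow\frac1{\sqrt{2\pi}},\qquad \sqrt v\,B(v)\uparrow\frac1{6\sqrt{2\pi}}\qquad(v\uparrow\infty).$$
Thus $A'\le D/(2v)$ and $-B'\le B/(2v)$. For $v\ge6.6^2$, we get $D\le0.0605$ and $A\ge0.4395$. Therefore
$$0\le\frac{d\log(A/B)}{d\log v}\le\frac12+\frac D{2A}\le\begin{cases}1&\text{for all }v>0,\\ 3/5&\text{for }v\ge6.6^2.\end{cases} \tag{5}$$
So $\theta$ is nondecreasing in $r$ and nonincreasing in $|p|$. Since $\theta(0,6.6)\le0.4389/0.4395$, we have $\theta<1$ whenever $r\le6.6$.

**The maximizer.** On the arc, $v=s^2+\rho^2+2s\rho q$ is affine in $q$, so $\frac{d^2}{dq^2}\log E\le-1$. As $E$ vanishes at both ends, it has a unique critical point, which is a nondegenerate maximum. Writing $v_*$ for the value of $v$ there,
$$\frac{q_*}{1-q_*^2}=s\rho\,\frac{A'(v_*)}{A(v_*)}. \tag{6}$$
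Thus $q_*\ge0$ and $v_*\ge\max(\rho^2,2s\rho)$. It follows that $q_*\le D(v_*)/(4A(v_*))$, which is at most $0.035$ when $\rho\ge6.6$.

**Proof of (2).** Let $(q_1,v_1)$ and $(q_2,v_2)$ be the values of $(q_*,v_*)$ at $(s,\rho)$ and $(s',\kappa\rho)$. The function $A'/A$ is decreasing. If $v_2\le v_1$, then (6) gives $q_2\ge q_1$, which forces $v_2>v_1$. So $v_2>v_1$, and (6) gives $q_2\le\kappa^2q_1$. Hence $q_2-q_1\le q_2(1-\kappa^{-2})\le0.07\log\kappa$. This yields
$$v_2\le\kappa^{2.07}v_1,\qquad 1-q_2^2\ge\kappa^{-0.01}(1-q_1^2).$$
By (5), the ratio of the two values of $\Theta$ is at least $\kappa^{2-0.01-0.6\cdot2.07}\ge\sqrt\kappa$. Since $\Theta$ is continuous, $\rho_c$ exists and is unique.

Finally, let $\rho^2=\kappa s$ with $\kappa>0$ fixed and $s\to\infty$. Then $q_*\to0$ and $\sqrt{v_*}/s\to1$, so $\Theta\to\kappa/(3\sqrt{2\pi})$. This gives the asymptotics of $\rho_c$. ∎

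Below the threshold, parts of the arc may still have $\theta>1$. The next lemma controls them. On the arc, put
$$\Lambda=-qA(v)+s\rho(1-q^2)A'(v).$$

**Lemma A.1.** *Let $\Theta<1$. If $\theta>1$ at the point $q$ of the arc, then $q_*\le0.035$, and $\mu=q_*-q$ satisfies*
$$0<\mu<0.85,\qquad \theta-1\le\mu(0.66-0.4\mu),\qquad \Lambda\ge0.965\,A\mu .$$
*Consequently, $\theta<1.28$ throughout the half-disc $(p-s)^2+r^2\le\rho^2$, $r\ge0$.*

*Proof.* At such a point $\rho\ge r>6.6$, so $q_*\le0.035$. Since $\theta$ decreases along the arc for $q\ge0$, we have $\mu>0$. From $v=(s-\rho)^2+2s\rho(1+q)$ we get $v_*/v\le(1+q_*)/(1+q)$. Then (5) gives
$$\theta<\frac\theta\Theta\le\frac{1-q}{1-q_*}\Big(\frac{1+q}{1+q_*}\Big)^{2/5}\le(1+1.04\mu)(1-0.966\mu)^{2/5}.$$
The right side is log-concave in $\mu$, equals $1$ at $0$, and is below $0.95$ at $0.85$. So $\mu<0.85$. The right side is also at most $(1+1.04\mu)(1-0.386\mu)$, which gives the bound on $\theta-1$.

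Since $A'/A$ is decreasing, (6) gives
$$\Lambda\ge A\Big[\frac{(1-q^2)q_*}{1-q_*^2}-q\Big]=A\mu\,\frac{1+qq_*}{1-q_*^2}\ge0.965\,A\mu .$$
The last claim holds because $\mu(0.66-0.4\mu)<0.28$ and $\theta$ is nondecreasing in $r$. ∎

### A.2 Proof of Lemma 4.1

Besides Bernstein's inequality and Gaussian concentration, we use three known results.

*Contraction* [18, Theorem 4.12]. If the $\varphi_i$ are 1-Lipschitz and vanish at $0$, then $\mathbb E\sup_t|\sum a_i\varphi_i(t_i)|\le2\mathbb E\sup_t|\sum a_it_i|$, with suprema over any bounded subset of $\mathbb R^m$.

*Bousquet's inequality* [19, Theorem 12.5]. Let $\Xi$ be the supremum of the absolute value of a separable family of sums of $m$ i.i.d. centered terms, each bounded by $M$ and of variance at most $V$. Then $\Xi\le2\mathbb E\Xi+\sqrt{2mVt}+2Mt$ with probability at least $1-e^{-t}$.

*Gaussian comparison* [20]. Let $G$ be a standard Gaussian $m\times n$ matrix, let $g\sim\mathcal N(0,I_m)$, and let $F$ be 1-Lipschitz. Then $\mathbb E\max_{\|w\|=1}F(Gw)\le\mathbb EF(g)+\sqrt n$. By Gaussian concentration,
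$$\mathbb P\Big(\max_{\|w\|=1}F(Gw)>\mathbb EF(g)+\sqrt n+t\Big)\le e^{-t^2/2}. \tag{7}$$

To verify the comparison, take $F$ smooth and finitely many $w$. Put $Y_w=\sqrt t\,Gw+\sqrt{1-t}\,g$, and let $g'\sim\mathcal N(0,I_n)$ be independent. By integration by parts, the $t$-derivative of $\beta^{-1}\mathbb E\log\sum_w\exp\big(\beta F(Y_w)+\beta\sqrt{1-t}\,g'\cdot w\big)$ is
$$\frac\beta2\,\mathbb E\sum_{w,w'}\pi_w\pi_{w'}(1-w\cdot w')\big(\nabla F(Y_w)\cdot\nabla F(Y_{w'})-1\big)\le0,$$
where the $\pi_w$ are the normalized summands. Now let $\beta\to\infty$.

**Lemma A.2.** *Fix any $z_1\in\mathbb R^d$, $R\ge1$ and $\zeta\in(0,1]$. The constants below depend at most on $R$.*

*(a) For all $m,d$, we have $\frac18\le\|\nabla H(z_1)\|\le3$ with probability at least $1-Ce^{-c\min(m,d)}$.*

*(b) If $m\ge d$, then with probability at least $1-Ce^{-d}$, both $\|\nabla^2H\|$ and $|S|$ are at most $C$ on $\mathbb B(z_1,R)$. On the same event, the increments of $\nabla^2H$ and $S$ between points of this ball at distance at most $\zeta$ are at most*
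$$C\Big(\sqrt\zeta+\log(e/\zeta)\log(em/d)\sqrt{d/m}\Big).$$

*Proof.* (a) Choose a unit vector $w$ with $z_1\in\mathbb Rw$. The component of $\nabla H(z_1)$ along $w$ is sub-Gaussian with variance proxy $1/d$. Given the $a_i$ and $g_i\cdot w$, the orthogonal component is $\mathcal N(0,\hat AI_{d-1}/d)$, where $\hat A=m^{-1}\sum\sigma'(g_i\cdot z_1)^2\le1$. Except with probability $e^{-m/8}$, at least a quarter of the $g_i\cdot z_1$ are nonnegative, and then $\hat A\ge1/16$. Chi-square concentration finishes the proof.

(b) It suffices to bound the quadratic forms of the Hessian on a $\frac14$-net of at most $9^d$ unit vectors $w$. Put $M^2=4\log(em/d)$ and $\beta_i=(g_i\cdot w)^2\mathbf 1\{|g_i\cdot w|\le M\}$. Then
$$\mathbb E\exp\big(\tfrac14[(g_i\cdot w)^2-\beta_i]\big)\le1+\sqrt2e^{-M^2/4}\le1+d/m .$$
So $\sum_i[(g_i\cdot w)^2-\beta_i]\le20d$ on the whole net, except with probability $e^{-d}$. Replacing $(g_i\cdot w)^2$ by $\beta_i$ thus changes $w^\top\nabla^2H(z)w$ by at most $C\sqrt{d/m}$, uniformly in $z$.

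Take a $\zeta$-net of the ball with at most $(3R/\zeta)^d$ points. For $z'$ in this net, let
$$\Xi=\sup_{\|z-z'\|\le2\zeta}\Big|\sum_ia_i\beta_i\big(\sigma''(g_i\cdot z)-\sigma''(g_i\cdot z')\big)\Big| .$$
Contraction gives $\mathbb E\Xi\le4\zeta\,\mathbb E\|\sum a_i\beta_ig_i\|\le C\zeta\sqrt{md}$. The terms are bounded by $M^2$ and have variance at most $C\zeta^2$. Bousquet's inequality with $t=d\log(81R/\zeta)$, and a union bound over both nets, give the increment bound.

At the points of the net with $\zeta=1$, Bernstein's inequality gives
$$\Big|\sum_ia_i\beta_i\sigma''(g_i\cdot z')\Big|\le C(\sqrt{md}+M^2d)\le C\sqrt{md}$$
with the required probability. Together with the increment bound for $\zeta=1$, this gives the uniform bound. For $S$, repeat the argument with $\beta_i=1$. ∎

The next lemma includes a weighted form of the Bai–Yin semicircle law [21].

**Lemma A.3.** *Let $m/d\to\infty$ and $n\in\{d-1,d-2\}$. Let $G$ be a standard Gaussian $m\times n$ matrix with rows $g_i$. Let $\beta\in[-1,1]^m$ be deterministic, with $\hat B=\|\beta\|^2/m$ bounded away from zero, and put*
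$$W=(md)^{-1/2}\sum_i\beta_i(g_ig_i^\top-I).$$
*For each $\iota>0$, uniformly in $\beta$, the spectral distribution of $W$ is within $\iota$ of $\mathrm{sc}_{\hat B}$ outside a negligible event. Also $\mathbb P\big(\lambda_{\max}(W)>2\hat B^{1/2}+\iota\big)\le e^{-c_\iota d}$ for large $d$.*

*Proof.* The convex set $\{\|G\|\le2\sqrt m\}$ has negligible complement. On it, $G\mapsto W$ is $4/\sqrt d$-Lipschitz in Frobenius norm. For bounded Lipschitz $\varphi$, the statistic $n^{-1}\operatorname{tr}\varphi(W)$ is therefore $O(1/d)$-Lipschitz there. By Lipschitz extension and Gaussian concentration, any fixed deviation from its mean is negligible.

To identify the mean, let $\mathcal R=(W-\zeta)^{-1}$ with $\operatorname{Im}\zeta>0$, and let $\mathfrak m=n^{-1}\mathbb E\operatorname{tr}\mathcal R$. Integration by parts gives
$$1+\zeta\mathfrak m=-\frac1{nmd}\sum_i\beta_i^2\,\mathbb E\big[\operatorname{tr}\mathcal R\cdot g_i^\top\mathcal Rg_i+g_i^\top\mathcal R^2g_i\big]=-\hat B\mathfrak m^2+o(1).$$
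The last step uses concentration of the trace and
$$\mathbb E\Big\|m^{-1}\sum_i\beta_i^2g_ig_i^\top-\hat BI\Big\|_F^2\le\frac{n(n+1)}m=o(d).$$
The limiting equation characterizes the Stieltjes transform of $\mathrm{sc}_{\hat B}$.

For the edge, consider the convex set
$$\mathcal C=\big\{Y\in\mathbb R^m:\ \|(\beta_iY_i)_i\|\le\sqrt m(\hat B^{1/2}+\iota)\big\}.$$
By (7), it contains $Gw$ for all unit $w$ outside a negligible event. On $\mathcal C$, the function $\sum\beta_iY_i^2$ has Lipschitz constant $2\sqrt m(\hat B^{1/2}+\iota)$. Extend it to a function $F$ on $\mathbb R^m$ with the same constant.

For standard Gaussian $Y$, the variables $F(Y)$ and $\sum\beta_iY_i^2$ agree w.h.p., and both have variance $O(m)$. Hence $\mathbb EF(Y)=\sum\beta_i+O(\sqrt m)$. Now (7) with $t=\iota\sqrt d$ gives $\lambda_{\max}(W)\le2(\hat B^{1/2}+\iota)(1+\iota)+o(1)$ with the required probability. Rename $\iota$. ∎

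*Proof of Lemma 4.1.* Part (iv) follows from $b\sim\mathcal N(0,I/d)$, $\mathbb EH(se)^2=O(1/d)$ and Lemma A.2(a). For (i), apply Lemma A.2(b) at the dyadic scales $\zeta\ge\zeta_d$, where $\zeta_d\to0$ slowly. The bounds on $\nabla H$ and $H$ follow by integrating from $se$.

For (ii), fix $z\ne0$ and condition on the $a_i$ and $g_i\cdot z$. The compression of $\nabla^2H(z)-S(z)I$ to $z^\perp$ is the matrix $W$ with $\beta_i=a_i\sigma''(g_i\cdot z)$. Any fixed deviation of $\hat B$ from $B$ is negligible. Lemma A.3 and eigenvalue interlacing give the claim on a net of any fixed mesh, since such a net has $e^{O(d)}$ points. Part (i) extends it to the ball.

For (iii), Bernstein's inequality likewise handles nets of fixed mesh in $z$ and $w$. Let $G$ have rows $g_i$. When $\|G\|\le2\sqrt m$, the first two averages are $C$-Lipschitz in $z$. For every $M>0$, the third changes between $z$ and $z'$ by at most
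$$\frac{2M}m\|G(z-z')\|\,\|Gw\|+\frac4m\sum_i(|g_i\cdot w|-M)_+^2 .$$
By (7), this is at most $8M\|z-z'\|+4\mathbb E(|X|-M)_+^2+o(1)$, uniformly in $w$. The expectation of the third average is $C$-Lipschitz in $z$ and equals $B$ for $w\perp z$. Take $M$ large and then the mesh small. ∎

From now on, deterministic estimates are made on the event of Lemma 4.1. Expectations are not conditioned on that event.

### A.3 Proof of Lemma 4.2

Let $n=d-2$, and let $\mathsf v_j$ be the volume of the unit ball of $\mathbb R^j$. For $z=pe+ru$ with $r>0$, put
$$X=g\cdot e,\qquad Y=g\cdot u,\qquad Z=pX+rY.$$
In this section, $\sigma$ and its derivatives are evaluated at $Z$.

Let $\mathcal F_z$ be generated by $(a_i,X_i,Y_i)_{i\le m}$. Let $\hat A_1$ and $\hat A$ be the averages of $\sigma'(Z_i)$ and $\sigma'(Z_i)^2$. Given $\mathcal F_z$, the pair $(P_zb,\ P_z\nabla H(z))$ is centered Gaussian with covariance
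$$\frac1d\begin{pmatrix}1&\hat A_1\\ \hat A_1&\hat A\end{pmatrix}\otimes I_n. \tag{8}$$
Note that $P_z(z-se)=0$, and that $\lambda\le C$ for every 1-stationary pair.

**Points near the axis.** Suppose an $r_0$-stationary pair $(z_0,\lambda)$ has $r\le r_0\le1$. Then every $z\in\mathbb B(z_0,r_0)$ off the axis satisfies
$$|p|\le C,\qquad r\le2r_0,\qquad \hat A\ge\tfrac18,\qquad \|P_z\nabla H(z)\|\le Cr_0 .$$
By (8), the set of all such $z$ has expected volume at most $C\mathsf v_{d-1}(2r_0)^{d-1}(Cr_0)^n$. Dividing by $\mathsf v_dr_0^d$ gives at most $C^dr_0^{d-3}$. Fix $r_0$ small. By Markov's inequality, w.h.p. no such pair exists.

**Profiles.** Let $\varphi_1,\dots,\varphi_9$ be the functions
$$X,\quad Y,\quad \sigma,\quad X\sigma',\quad Y\sigma',\quad \sigma'',\quad X^2\sigma'',\quad XY\sigma'',\quad Y^2\sigma''.$$
The *profile* of $(z,\lambda)$ is $(p,r,\lambda,o)$, where $o_{\varphi_j}=\langle\varphi_j\rangle$. The entries of $o$ are $H$, $S$, and the components of $b,\nabla H,\nabla^2H$ in the plane of $e$ and $u$. They are bounded, and on $\{r\ge r_0/2\}$ they have the modulus of continuity in Lemma 4.1(i).

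Let $\mathcal P$ be the compact set of vectors $(p,r,\lambda,o)$ that obey these bounds and the following constraints:

- $(p,r)$ lies in the half-disc and $r\ge r_0$;
- $\lambda\ge0$, with $\lambda=0$ off the arc;
- $o_X=0$ and $(o_{X\sigma'},o_{Y\sigma'})=\lambda(p-s,r)$.

By compactness, any open set containing $\mathcal P$ contains w.h.p. the profiles of all $\kappa$-stationary pairs, once $\kappa$ is small enough. Call $\pi\in\mathcal P$ *excluded* if there are a neighborhood $U$ of $\pi$ and $\kappa>0$ such that w.h.p. no $\kappa$-stationary pair has profile in $U$.

For $\pi\in\mathcal P$, let $X,Y$ be independent standard normals, and put
$$k=\frac{\lambda-o_{\sigma''}}{\sqrt B},\qquad \gamma=o_Y,\qquad \nu=1-\frac1{4A}\in\big[0,\tfrac12\big),$$
$$\mathcal I=\sup_{\alpha\in\mathbb R^9}\Big\{\alpha\cdot o-\frac12\mathbb E\Big(\sum_j\alpha_j\varphi_j\Big)^2\Big\}.$$
If $\mathcal I<\infty$, there is $h$ in the span of the $\varphi_j$ with $o_{\varphi_j}=\mathbb E[h\varphi_j]$ and $\mathcal I=\frac12\mathbb Eh^2$. For $\omega\in[0,1]$, define
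$$\Sigma_\omega(\pi)=\frac{1+\log\theta}2+\Omega(k)-\mathcal I-\frac{\omega(1-\gamma^2)+\log(1-\omega\nu)}2 .$$

**Lemma A.4 (First moment).** *If $\Sigma_\omega(\pi)<0$ for some $\omega\in[0,1]$, then $\pi$ is excluded.*

*Proof.* Choose $\alpha$ so that $\Sigma_\omega$ stays negative when $\mathcal I$ is replaced by the value $\mathcal I_\alpha$ at $\alpha$. Call the resulting number $\Sigma$. Let $\iota>0$ be small. Constants may depend on $\pi$ and $\alpha$, but not on $\iota$ or on later choices.

Choose $\tau\in(0,1)$ with
$$\tfrac12\int\log\big(B(k-\xi)^2+\tau^2\big)\,\mathrm{sc}(d\xi)\le\tfrac12\log B+\Omega(k)+\iota .$$
Next choose a neighborhood $U$ and $\zeta\in(0,\iota)$, both small in terms of $\iota$ and $\tau$. Put $\kappa=\iota\zeta/2$. Let $\mathcal S$ be the random set of points $z$ such that:

1. $(p,r,o)$ at $z$ is within $\iota$ of its value in $\pi$;
2. $\hat A_1$ and $\hat A$ are within $C\iota$ of $\frac12$ and $A$;
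3. $\|P_z\nabla H(z)\|\le(1+\iota)\zeta$;
4. $\|P_zb\|^2\ge1-\gamma^2-C\iota$.

*One pair forces a large volume.* Suppose $(z_0,\lambda_0)$ is $\kappa$-stationary with profile in $U$. Put $Q=\nabla^2H(z_0)-\lambda_0I$ and
$$\mathcal E=\{z_0+\Delta:\ \|Q\Delta\|^2+\tau^2\|\Delta\|^2\le\zeta^2\}.$$
On $\mathcal E$ we have $\|\Delta\|\le\zeta/\tau$. Lemma 4.1(i) gives
$$\|\nabla H(z)-\lambda_0(z-se)\|\le\kappa+\zeta+\big(C\sqrt{\zeta/\tau}+o(1)\big)\zeta/\tau\le(1+\iota)\zeta .$$
This implies condition 3. Conditions 1, 2 and 4 follow from Lemma 4.1(i), (iii) and (iv). So $\mathcal E\subset\mathcal S$. By Lemma 4.1(ii),
$$\operatorname{Vol}\mathcal E=\frac{\mathsf v_d\zeta^d}{\det(Q^2+\tau^2I)^{1/2}}\ge\mathsf v_d\zeta^d\exp\big(-d[\tfrac12\log B+\Omega(k)+2\iota]\big). \tag{9}$$

*The expected volume.* The positions allowed by condition 1 have volume at most $(2\pi e/d)^{d/2}r^de^{C\iota d}$. Fix such a position $z$, and let $\varphi=\sum\alpha_j\varphi_j$. Since $|\varphi|\le C(1+X^2+Y^2)$ and $d/m\to0$,
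$$\mathbb Ee^{d\langle\varphi\rangle}=\big(\mathbb E\cosh(\sqrt{d/m}\,\varphi)\big)^m=\exp\big(\tfrac d2\mathbb E\varphi^2+o(d)\big).$$
So condition 1 has probability at most $e^{-d(\mathcal I_\alpha-C\iota)}$.

Conditions 1 and 2 are $\mathcal F_z$-measurable. When they hold, (8) bounds the conditional probability of condition 3 by
$$\mathsf v_n\big((1+\iota)\zeta\big)^n\big(d/(2\pi\hat A)\big)^{n/2}.$$
Also $P_zb=(\hat A_1/\hat A)P_z\nabla H+b'$, where $b'\sim\mathcal N(0,\hat\nu I_n/d)$ is conditionally independent of $P_z\nabla H$, and $\hat\nu=1-\hat A_1^2/\hat A=\nu+O(\iota)$. Conditions 3 and 4 force $\|b'\|^2\ge1-\gamma^2-C\iota$. Since $\mathbb E[e^{d\omega\|b'\|^2/2}\mid\mathcal F_z]=(1-\omega\hat\nu)^{-n/2}$, this has conditional probability at most
$$\exp\big(-\tfrac d2[\omega(1-\gamma^2)+\log(1-\omega\nu)-C\iota]\big).$$

Multiply these four bounds and divide by the right side of (9), using $\mathsf v_n/\mathsf v_d=e^{o(d)}$. By Markov's inequality, such a pair exists with probability at most $e^{d(\Sigma+C\iota)}+o(1)$. This tends to zero for small $\iota$. ∎

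Put $\chi=Y\sigma'-r\sigma''$. Gaussian integration by parts gives $\mathbb E[\chi\varphi]=\mathbb E[\sigma'\partial_Y\varphi]$. In particular, for a profile in $\mathcal P$ with $\mathcal I<\infty$,
$$\mathbb E\chi^2=A(1+\theta),\qquad \mathbb E[\chi Y]=\tfrac12,\qquad \mathbb E[h\chi]=r(\lambda-o_{\sigma''})=k\sqrt{\theta A}. \tag{10}$$
For $h=\chi/\sqrt A$, the same formula gives
$$o_\sigma=E,\qquad (o_{X\sigma'},o_{Y\sigma'})=(\partial_pE,\partial_rE). \tag{11}$$
Let $\pi_*$ be the profile at the point $q_*$ of the arc with $h=\chi/\sqrt A$ and $\lambda=\partial_rE/r>0$.

**Lemma A.5 (Classification).** *Every $\pi\in\mathcal P\setminus\{\pi_*\}$ with $\theta\le1$ is excluded. If $\Theta<1$, then every $\pi\in\mathcal P$ with $\theta>1$ is also excluded, and $\Sigma_0(\pi_*)=0$.*

*Proof.* By Lemma A.4, we may assume $\mathcal I<\infty$.

*Case 1: $\theta\le1$.* By (10) and Cauchy–Schwarz,
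$$\Sigma_0\le\frac{1+\log\theta}2+\Omega(k)-\frac{\theta k^2}{2(1+\theta)},$$
with equality exactly when $h=t\chi$ for some $t\in\mathbb R$. By (1), the maximum of the right side over $k$ is $0$.

For $\theta<1$, this maximum is attained only at $|k|=\sqrt\theta+1/\sqrt\theta$. So $\Sigma_0<0$ unless $h=\pm\chi/\sqrt A$, in which case $\Sigma_0=0$.

For $\theta=1$, the maximum is attained on $|k|\le2$. So $\Sigma_0<0$ unless $h=t\chi$ with $t^2\le1/A$. In that case $\Sigma_0=0$ and $\gamma=t/2$, so $\partial_\omega\Sigma_\omega|_{\omega=0}=(t^2-1/A)/8$. This is negative unless $t^2=1/A$.

A profile that is not excluded therefore has $h=\pm\chi/\sqrt A$. By (11), $\pm\nabla E=\lambda(p-s,r)$. Since $\partial_rE>0$ and $\lambda\ge0$, the sign is $+$ and $\lambda>0$. So $(p,r)$ is a critical point of $E$ on the arc, and $\pi=\pi_*$.

In the remaining cases, $\Theta<1<\theta$. From $\Omega(k)\le k^2/4-1/2$ and (10),
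$$2\Sigma_\omega\le\log\frac{\theta}{e^\omega(1-\omega\nu)}+\Big[\frac{(\mathbb Eh\chi)^2}{2\theta A}+\omega\gamma^2-\mathbb Eh^2\Big]. \tag{12}$$

*Case 2: $\theta>1$ and $\lambda=0$.* Here $\mathbb Eh\chi=-r\,\mathbb Eh\sigma''$. Since $\sigma''$ is even, it is orthogonal to $Y$. Bessel's inequality gives $\mathbb Eh^2\ge\gamma^2+(\mathbb Eh\chi)^2/(\theta A)$. Take $\omega=1$. The bracket in (12) is nonpositive. By Lemma A.1, the first term is $\log(4A\theta/e)\le\log(2.56/e)<0$.

*Case 3: $\theta>1$ and $\lambda>0$.* The point lies on the arc. With $\mu$ as in Lemma A.1, set
$$N=4A(\theta-1)\in(0,0.56),\qquad \omega=N+N^2/2<1,\qquad \beta=3.86\,A\mu .$$
Then $0<\beta\le\min(4\Lambda,2\mu)$ and $\theta=1+(1-\nu)N$.

Since $\nu\le\frac12$, we have $1-j\nu\ge(1-\nu)(2-j)$ for $j\ge1$. Hence
$$e^\omega(1-\omega\nu)-1=\sum_{j\ge1}\frac{(1-j\nu)\omega^j}{j!}\ge(1-\nu)\big(\omega-(3-e)\omega^3\big)>(1-\nu)N .$$
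The last step uses $(3-e)\omega^3\le0.3\cdot0.56\cdot1.28^3N^2<N^2/2$. So the first term of (12) is negative.

For the bracket, put $T=\sqrt{1-q^2}X-qY$ and
$$\psi=T\sigma'-\tfrac12\sqrt{1-q^2}\,X=T(\sigma'-\tfrac12)-\tfrac q2Y .$$
The constraints defining $\mathcal P$ give $\mathbb Eh\psi=0$. The function $T(\sigma'-\frac12)$ is even in $(X,Y)$, and $|\sigma'-\frac12|\le\frac12$. Therefore
$$\mathbb E\psi^2\le\frac{1+q^2}4,\qquad \mathbb E[Y\psi]=-\frac q2 .$$
Since $\mathbb E[TZ]=s\sqrt{1-q^2}$ and $A'=\mathbb E(\sigma'\sigma'')'$, we also have
$$\mathbb E[\chi\psi]=-qA+r\,\mathbb E[T\sigma'\sigma'']=\Lambda .$$

Let $\varphi=\chi-\beta\psi$. Split $h$ and $\varphi$ into their components along and orthogonal to $Y$. Weighted Cauchy–Schwarz gives
$$(\mathbb Eh\chi)^2=(\mathbb Eh\varphi)^2\le(\mathbb Eh^2-\omega\gamma^2)\Big(\mathbb E\varphi^2+\frac\omega{1-\omega}(\mathbb EY\varphi)^2\Big).$$
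It suffices to show that the last factor is at most $2\theta A$. We have $\mathbb EY\varphi=(1+\beta q)/2$. Also $\beta\le4\Lambda$ gives $\mathbb E\varphi^2\le A(1+\theta)-\beta^2(1-q^2)/4$. So it suffices that
$$\omega(1+\beta q)^2\le(1-\omega)\big(N+\beta^2(1-q^2)\big),$$
or equivalently
$$(\omega-N+\omega N)+\omega\beta(2q+\beta)+\beta^2q^2\le\beta^2. \tag{13}$$

The first term of (13) is $N^2(3+N)/2\le1.78N^2$. Since $2q+\beta\le2q_*\le0.07$, the second is at most $0.09N\beta$. Also $q^2\le\mu^2+0.002$, and Lemma A.1 gives $N/\beta\le0.69-0.41\mu$. So the left side of (13), divided by $\beta^2$, is at most
$$1.78(0.69-0.41\mu)^2+0.09(0.69-0.41\mu)+\mu^2+0.002 .$$
This convex function is below $0.92$ at $\mu=0$ and below $0.97$ at $\mu=0.85$. Thus (13) holds, and $\Sigma_\omega<0$. ∎

**Lemma A.6 (Curvature).** *If $\Theta<1$, there are a neighborhood $U$ of $\pi_*$ and $\kappa,c>0$ such that w.h.p. every $\kappa$-stationary pair with profile in $U$ satisfies the two inequalities of Lemma 4.2(a).*

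*Proof.* The bound on the multiplier holds for small $U$. Below, $\lambda,k,h,r,A,B$ denote their values at $\pi_*$. By (1), $k>2$ and $\Omega'(k)/\sqrt B=r/\sqrt A$. Put
$$w_0=\sqrt{1-q_*^2}\,e-q_*u,\qquad T=g\cdot w_0,\qquad V=\mathbb E[T^2\sigma''^2]-\frac{(\mathbb E[T\sigma'\sigma''])^2}A .$$

*A deterministic inequality.* Let $\partial$ be the derivative in $(p,r)$ in the direction $(\sqrt{1-q_*^2},-q_*)$. Then
$$\partial A=2\mathbb E[T\sigma'\sigma''],\qquad \partial^2A=2\mathbb E[T^2(\sigma''^2+\sigma'\sigma''')],$$
$$\sqrt A\,\mathbb E[hT^2\sigma'']=-2q_*\mathbb E[T\sigma'\sigma'']+r\,\mathbb E[T^2\sigma'\sigma'''].$$
It follows that $\partial^2E=\mathbb E[hT^2\sigma'']+rV/\sqrt A$. The second derivative of $E$ with respect to arc length at $q_*$ is $\partial^2E-\lambda$, and it is negative by Section A.1. Hence
$$\lambda-\mathbb E[hT^2\sigma'']-V\,\Omega'(k)/\sqrt B>0. \tag{14}$$

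*The Hessian at a fixed point.* Fix $z$, and condition on $\mathcal F_z$ and $P_z\nabla H(z)$, assuming conditions 1–3 from the proof of Lemma A.4. Outside a negligible event, the averages of $\sigma''^2$, $T\sigma'\sigma''$ and $T^2\sigma''^2$ are within $O(\iota)$ of their expectations at $\pi_*$. Assume this too. On $\mathcal T_z=\mathbb Rw_0\oplus\operatorname{range}P_z$, the Hessian is
$$\begin{pmatrix}\langle T^2\sigma''\rangle&\xi^\top\\ \xi&S(z)I+W\end{pmatrix},\qquad \xi=\langle T\sigma''P_zg\rangle .$$
Here $W$ is the matrix of Lemma A.3, built from $\beta_i=a_i\sigma''(Z_i)$ and the matrix $G$ with rows $P_zg_i$.

Write $T_i\sigma''(Z_i)=t\sigma'(Z_i)+\phi_i$ with $\sum_i\phi_i\sigma'(Z_i)=0$. Then $|t|\le C$ and $\xi=tP_z\nabla H+\xi'$. The vector $\xi'$ is independent of $P_z\nabla H$ and has law $\mathcal N(0,(V+O(\iota))I_n/d)$.

Let $\Gamma$ project $\mathbb R^m$ onto the span of $(a_i\sigma'(Z_i))_i$ and $(a_i\phi_i)_i$. Replace $\Gamma G$ by an independent copy, and let $\tilde W$ be the resulting matrix. Given $\mathcal F_z$, it has the law of $W$ and is independent of $(P_z\nabla H,\xi')$.

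The matrix $\operatorname{diag}(\beta)-(I-\Gamma)\operatorname{diag}(\beta)(I-\Gamma)$ has norm at most $2$ and rank at most $4$. So $\sqrt{md}\,\|W-\tilde W\|$ is at most twice the sum of two chi-square variables, each with at most $4n$ degrees of freedom. Since $\sqrt{md}/d\to\infty$, the event $\|W-\tilde W\|>\iota$ is negligible.

For $c_1>0$, consider
$$\begin{pmatrix}\lambda-3c_1-\mathbb E[hT^2\sigma'']&-\xi'^\top\\ -\xi'&(k\sqrt B-3c_1)I-\tilde W\end{pmatrix}. \tag{15}$$
Fix $c_1$ small, and then let $\iota$ be small. By Lemma A.3, the lower block is at least $c_1I$, and $\tilde W$ has nearly semicircular spectrum. Given $\tilde W$, Bernstein's inequality shows that the Schur complement of the lower block is at least half the left side of (14). Apart from negligible events, these statements fail with conditional probability at most $e^{-c_2d}$, where $c_2>0$ does not depend on $\iota$.

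When they hold, (15) is positive definite. It differs by $O(\iota)$ in norm from the compression of $(\lambda-3c_1)I-\nabla^2H(z)$ to $\mathcal T_z$. So
$$\nabla^2H(z)\preceq(\lambda-2c_1)I\quad\text{on }\mathcal T_z. \tag{16}$$

*Conclusion.* Suppose a $\kappa$-stationary pair $(z_0,\lambda_0)$ with profile in $U$ violates the Hessian bound with $c=c_1$. For $z$ in its ellipsoid $\mathcal E$, the Hessian is within $O(\iota)$ of $\nabla^2H(z_0)$. The unit normal of $\mathcal T_z$ is within $O(\iota)$ of $(z_0-se)/\rho$. So (16) fails throughout $\mathcal E$.

Repeat the proof of Lemma A.4 with $\omega=0$ and the optimal $\alpha$, replacing condition 4 by the failure of (16). Negligible events do not matter, because the volume of allowed positions is $e^{O(d)}$ times the bound (9). Since $\Sigma_0(\pi_*)=0$, the resulting probability is at most $e^{d(C\iota-c_2)}+o(1)$. ∎

*Proof of Lemma 4.2.* (a) Let $U$ be any open neighborhood of $\pi_*$. By Lemma A.5, the compact set $\mathcal P\setminus U$ is covered by finitely many neighborhoods from the definition of exclusion. So for some $\kappa>0$, w.h.p. all $\kappa$-stationary pairs have profile in $U$. Lemma A.6 gives the two inequalities. Since $U$ is arbitrary and $o_\sigma=E_*$ at $\pi_*$, we also get $\max_KH\to E_*$.

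(b) Now $\pi_*$ has $\theta>1$, so all profiles in the compact set $\mathcal P\cap\{\theta\le1\}$ are excluded. Cover this set by finitely many of the corresponding open neighborhoods. On the compact remainder of $\mathcal P$, we have $\theta\ge1+2c_0$ for some $c_0>0$. These neighborhoods and $\{\theta>1+c_0\}$ together form an open set containing $\mathcal P$, which proves the claim. ∎

### A.4 Proof of Lemma 4.3

**One step.** Let $1/\alpha_0$ be a constant bounding $\|\nabla^2H\|$. Let $0<\alpha\le\alpha_0$ and $z^+=\Pi_K[z+\alpha\nabla H(z)]$. Then
$$\nabla H(z)=(z^+-z)/\alpha+\lambda(z^+-se)$$
for some $\lambda\ge0$ that vanishes unless $z^+\in\partial K$. So $\mathrm{res}(z^+)\le2\|z^+-z\|/\alpha$. Taylor's formula gives
$$H(z^+)-H(z)\ge\frac{\|z^+-z\|^2}{2\alpha}\ge\frac\alpha8\,\mathrm{res}(z^+)^2. \tag{17}$$
This holds for every value of $\Theta$.

**A local estimate.** Let $\kappa,c$ be as in Lemma 4.2(a). Suppose $\mathrm{res}(z_0)\le\kappa$, with optimal multiplier $\lambda\ge c$. For $z=z_0+\Delta\in K$, put $\varpi=\rho^2-\|z-se\|^2\ge0$. Then $(z_0-se)\cdot\Delta=-(\varpi+\|\Delta\|^2)/2$. Splitting $\Delta$ into tangent and normal parts gives
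$$\Delta^\top(\nabla^2H(z_0)-\lambda I)\Delta\le-c\|\Delta\|^2+C\|\Delta\|(\varpi+\|\Delta\|^2).$$
Also $\nabla H(z_0)\cdot\Delta\le\mathrm{res}(z_0)\|\Delta\|-\lambda(\varpi+\|\Delta\|^2)/2$. By Lemma 4.1(i), there is a constant $R_0>0$ such that
$$H(z)\le H(z_0)+\mathrm{res}(z_0)\|\Delta\|-\tfrac c4\|\Delta\|^2\qquad(\|\Delta\|\le R_0). \tag{18}$$

Put $\kappa_1=\min(\kappa,cR_0/8)$. If $\mathrm{res}(z_0)\le\kappa_1$, let $z_1$ maximize $H$ on $K\cap\mathbb B(z_0,R_0)$. By (18),
$$\|z_1-z_0\|\le4\,\mathrm{res}(z_0)/c<R_0,\qquad H(z_1)-H(z_0)\le\mathrm{res}(z_0)^2/c. \tag{19}$$
So $z_1$ is a local maximizer on $K$ and is stationary.

**Uniqueness.** By (18), distinct stationary points are more than $R_0$ apart, so there are finitely many. Iterate the 2-Lipschitz map $z\mapsto z^+$ with $\alpha=\alpha_0$. By (17), the step lengths and the values of $\mathrm{res}$ along any orbit tend to zero. By (19), the orbit converges to a stationary point.

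Let $z_1$ be stationary. For small $\iota$, (17) and (18) show that
$$\{z\in K:\ \|z-z_1\|<R_0,\ H(z)>H(z_1)-\iota\}$$
is invariant, and that all orbits in it converge to $z_1$. The basin of $z_1$ is therefore open in $K$. The basins are nonempty and partition the connected set $K$. So there is exactly one stationary point $z_*$.

**The two inequalities.** If $\mathrm{res}(z)\le\kappa_1$, the upper bound is (19). Otherwise it follows from $|H|\le C$. By (17), the gap $H(z_*)-H$ then decays by a constant factor at each step of any orbit with $\alpha=\alpha_0$. Each squared step length is at most $2\alpha_0$ times the current gap. Summing the step lengths gives $\|z-z_*\|\le C\sqrt{H(z_*)-H(z)}$. ∎

### A.5 Proof of Lemma 4.4

Evaluate $p,r,A,B,\theta,S$ and $P=P_{z_*}$ at $z_*$, and let $\lambda$ be its multiplier. By Lemma 4.2(b), $\theta\ge1+c_0$, and hence $r>6.6$. Let $\mathcal B\subset K$ be the slice through $z_*$, and write $\Delta=z-z_*$. Constants do not depend on $\tau$, and $o(1)$ refers to $d\to\infty$ with $\tau$ fixed.

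Let $\mathcal A$ be the event that
$$H(z)\le H(z_*)-\tau^{1/6}\|\Delta\|^2\qquad\text{for all }z\in\mathcal B\text{ with }\|\Delta\|\ge\tau .$$
It suffices to show $\mathbb P(\mathcal A)\to0$.

**The Hessian on $\mathcal A$.** For $z\in\mathcal B$, we have $\|\Delta-P\Delta\|=\|\Delta\|^2/(2r)$ and $\nabla H(z_*)\cdot\Delta=-\lambda\|\Delta\|^2/2$. With $Q=P(\lambda I-\nabla^2H(z_*))P$, this gives
$$H(z)=H(z_*)-\tfrac12\Delta^\top Q\Delta+O(\|\Delta\|^{5/2})+o(1). \tag{20}$$
Taking $\|\Delta\|=\tau$ shows that, on $\mathcal A$, $Q\succeq\tau^{1/6}I$ on the range of $P$. Below, $Q^{-1}$ is the inverse on that range.

Let $k=(\lambda-S)/\sqrt B$. By Lemma 4.1(ii) and interlacing, the spectral distribution of $Q$ is within $o(1)$ of $\mathrm{sc}_B$ shifted by $k\sqrt B$. So on $\mathcal A$ we have $\sqrt B(k-2)\ge\tau^{1/6}-o(1)$. By (1),
$$k\ge2,\qquad \frac1d\operatorname{tr}Q^{-1}=\frac{\Omega'(k)}{\sqrt B}+o(1)\le\frac1{\sqrt B}+o(1). \tag{21}$$

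**Rotating the weights.** Let the $g_i'$ be independent copies of the $g_i$. Put $z_\perp=z-(z\cdot e)e$ and
$$\bar H(z,z')=\langle\sigma(g\cdot z+g'\cdot z')\rangle,\qquad H_\tau(z)=\bar H\big((z\cdot e)e+z_\perp\cos\tau,\ z_\perp\sin\tau\big).$$
Up to a factor $\sqrt2$, $\bar H$ is a network of the same type in dimension $2d$. So Lemma 4.1(i) applies to it.

Given the signs, $H_\tau$ has the law of $H$. The maximum of $H$ over a fixed slice is a $C/\sqrt d$-Lipschitz function of the Gaussian weights. By concentration, the maxima of $H$ and $H_\tau$ over that slice differ by $o(1)$ w.h.p. Both maxima are $C$-Lipschitz in $(p,r)$, so this holds uniformly over the slices in $K$. In particular, w.h.p.,
$$\max_{\mathcal B}H_\tau\ge H(z_*)-o(1). \tag{22}$$

Taylor expansion of $\bar H$ at $(z,0)$ gives, uniformly on $K$,
$$H_\tau(z)=H(z)+\tau J(z)+\tfrac{\tau^2}2M(z)+O(\tau^{5/2})+o(1), \tag{23}$$
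where
$$J(z)=\langle\sigma'(g\cdot z)\,g'\cdot z_\perp\rangle,\qquad M(z)=\langle\sigma''(g\cdot z)(g'\cdot z_\perp)^2\rangle-z_\perp\cdot\nabla H(z).$$
Both $\nabla J$ and $M$ are expressed through the first two derivatives of $\bar H$. They are therefore bounded and have the modulus of continuity in Lemma 4.1(i).

**The coefficients at $z_*$.** Condition on the original network, which determines $z_*$, $Q$ and $\mathcal A$. The variables $J(z_*)$ and $M(z_*)$ have conditional variance $O(1/d)$. So w.h.p.,
$$J(z_*)=o(1),\qquad M(z_*)=r^2S-\lambda r^2+o(1)=-r^2k\sqrt B+o(1).$$
Next,
$$\xi:=P\nabla J(z_*)=\langle\sigma'(g\cdot z_*)Pg'\rangle+\langle\sigma''(g\cdot z_*)(g'\cdot z_{*\perp})Pg\rangle$$
is a sum of two conditionally independent centered Gaussian vectors. By Lemma 4.1(iii), its covariance is $((A+r^2B)P+o(1))/d$, with the error in operator norm. On $\mathcal A$, the form $\xi^\top Q^{-1}\xi$ has conditional variance $O(\tau^{-1/3}/d)$. By (21), outside an event of probability $o(1)$, we have on $\mathcal A$
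$$\xi^\top Q^{-1}\xi+M(z_*)\le\frac{A+r^2B}{\sqrt B}-2r^2\sqrt B+o(1)=\frac{A(1-\theta)}{\sqrt B}+o(1)\le-c_0+o(1). \tag{24}$$
The last step uses $A\ge\frac14\ge\sqrt B$.

**The contradiction.** Let $z$ maximize $H_\tau$ on $\mathcal B$. By (22) and (23),
$$H(z_*)-H(z)\le C\tau\|\Delta\|+C\tau^2+o(1).$$
On $\mathcal A$, this forces $\|\Delta\|\le C\tau^{5/6}$. Now (20), (23) and (24) give
$$\begin{aligned}H_\tau(z)-H(z_*)&\le-\tfrac12\Delta^\top Q\Delta+\tau\,\xi\cdot\Delta+\tfrac{\tau^2}2M(z_*)+C(\tau+\|\Delta\|)^{5/2}+o(1)\\ &\le\tfrac{\tau^2}2\big(\xi^\top Q^{-1}\xi+M(z_*)\big)+C\tau^{25/12}+o(1)\\ &\le-\tfrac{c_0}2\tau^2+C\tau^{25/12}+o(1).\end{aligned}$$
For small fixed $\tau$, this contradicts (22). Hence $\mathbb P(\mathcal A)\to0$. ∎

### A.6 Proof of Theorem 3.1 and Corollary 3.1

By Lemma 4.1(i) and (iv), a short step from $se$ along the gradient shows that $\max_KH\ge c$. Put
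$$\bar\ell_t=\ell_t/\sqrt d,\qquad \Gamma_t=\max_KH-H(z_t),\qquad \bar\ell_*=\bar\ell_t+\Gamma_t=\max_KH-y/\sqrt d .$$
Then $c\le\bar\ell_*\le C$. Choose $\eta_0$ so that $2\eta_0\bar\ell_*\le\alpha_0$. If $\ell_0>0$, then (4) and (17) show inductively that $\bar\ell_t$ is positive and nondecreasing, and that $0<\alpha_t\le\alpha_0$.

**Part (a).** By (17) and Lemma 4.3, $\Gamma_{t+1}\le\Gamma_t/(1+c\eta\bar\ell_t)$. Since $\bar\ell_{t+1}=\bar\ell_*-\Gamma_{t+1}$, this implies
$$\frac{\Gamma_{t+1}}{\bar\ell_{t+1}}\le\frac1{1+c\eta\bar\ell_*}\cdot\frac{\Gamma_t}{\bar\ell_t}.$$
So $\Gamma_t\le Ce^{-c\eta t}/\bar\ell_0$, and the lower bound in Lemma 4.3 gives (3) for $\ell_0>0$. Lemmas 4.2 and 4.3 give the uniqueness, location and value of $\delta^+$. Replacing $(a,y)$ by $(-a,-y)$ gives the statements for $\delta^-$.

Both $\delta^\pm$ are local maximizers of $L$, because the residual has sign $\pm$ there. Conversely, a local maximizer with nonzero residual is stationary for $H$ or $-H$, so it is $\delta^+$ or $\delta^-$. A local maximizer with zero residual would make $H$ constant on a relatively open subset of $K$, contrary to Lemma 4.3.

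**Part (b).** Start at the point $z_0$ given by Lemma 4.4. Then $\Gamma_0\le4\rho^2\tau^{1/6}$, so $\bar\ell_0\ge c$ for small $\tau$. By Cauchy–Schwarz and (17),
$$\|z_t-z_0\|^2\le t\sum_{j<t}\|z_{j+1}-z_j\|^2\le C\eta t\,\Gamma_0\le C\eta t\,\tau^{1/6}\|z_0-z_*\|^2 .$$
For $t\le c\eta^{-1}\tau^{-1/6}$, it follows that $\|z_t-z_*\|\ge\|z_0-z_*\|/2\ge\tau/2$. Replace $\tau$ by $2\rho\tau$.

**The corollary.** Given $\delta_0$, the value $f(x+\delta_0)$ is a normalized sum of $m$ i.i.d. centered variables. Their variance is at least $(\log2)^2$ by Jensen's inequality, and their third absolute moment is bounded. The Berry–Esseen theorem gives $\mathbb P(|\ell_0|\le1/d)\le C/d+C/\sqrt m$. Now apply (3), and note that $L(\delta^\pm)/d\to E_*^2>0$. ∎

### A.7 Proof of Theorem 3.2

With the stated probability, $\|\nabla^2f\|\le C/\sqrt{\min(m,d)}$ on $\mathbb B(x,\sqrt d)$. For $m\ge d$, this is Lemma A.2(b). For $m<d$, the matrix $G$ with rows $g_i$ has $\|G\|\le3\sqrt d$ by (7), so $\|\nabla^2f\|\le\|G\|^2/(4d\sqrt m)\le C/\sqrt m$.

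Put $F(w)=f(x+\varepsilon w)/\varepsilon$ on the unit ball, and define $\mathrm{res}$ for $F$ and this ball as before. If the constant $c$ in the theorem is small enough, the Hessian bound and Lemma A.2(a) give
$$\|\nabla^2F\|\le\tfrac1{200},\qquad \tfrac1{10}\le\|\nabla F\|\le4 .$$

If $\mathrm{res}(w)\le\frac1{20}$, then $\|w\|=1$ and the multiplier is at least $\frac1{20}$. Every $w'$ in the ball has $w\cdot(w'-w)\le-\|w'-w\|^2/2$, so
$$F(w')\le F(w)+\mathrm{res}(w)\|w'-w\|-\tfrac1{50}\|w'-w\|^2 .$$
Hence the maximizer $w_*$ is unique and lies on the sphere. For all $w$,
$$\tfrac1{50}\|w-w_*\|^2\le F(w_*)-F(w)\le C\,\mathrm{res}(w)^2. \tag{25}$$
When $\mathrm{res}(w)>\frac1{20}$, the upper bound holds because $F$ oscillates by at most $8$.

Now take a projected step of any size $\alpha>0$, from $w$ to $w^+=w+\Delta$. Then $\nabla F(w)=\Delta/\alpha+\lambda w^+$, where $\lambda\ge0$ vanishes unless $\|w^+\|=1$. It follows that
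$$\nabla F(w)\cdot\Delta\ge\Big(\frac1\alpha+\frac\lambda2\Big)\|\Delta\|^2,\qquad \frac1{10}\le\|\nabla F(w)\|\le\frac2\alpha+\lambda .$$
Put $\mu=\max(1/\alpha,1/20)$. Then $F(w^+)-F(w)\ge\mu\|\Delta\|^2/2$ and $\mathrm{res}(w^+)\le2\mu\|\Delta\|$. Therefore
$$F(w^+)-F(w)\ge\tfrac18\min(\alpha,20)\,\mathrm{res}(w^+)^2 .$$
By (25), the step divides the gap $F(w_*)-F(w)$ by at least $1+c\min(\alpha,1)$.

If $\ell_0>0$, PGA takes such steps with $\alpha=2\eta\ell_t/\varepsilon$, and $\ell_t\ge\ell_0$ by induction. The lower bound in (25) then gives the theorem. For $\ell_0<0$, apply the same argument to $-F$. ∎
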